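# A Short Proof of Convergence for Nearest Neighbor Sampling along Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RaySense sketch of Liu, Ly, Macdonald and Tsai records the nearest neighbors, in a point cloud, of the points on a ray. Their main convergence theorem says that for $N$ uniform samples in $\mathbb R^d$, the sketch recovers line integrals of Lipschitz functions with error at most $c(d,J)N^{-1/d+\varepsilon(d+1)}$, with probability tending to one. We prove this in a few lines from one fact: among $N+1$ samples, at most one is strictly closest to a given point. The proof gives the rate $N^{-1/d}$ with no loss in the exponent. We also give a short proof of their consistency theorem, and examine rays that touch the boundary of the support.

## 1 Introduction

Line integrals are the raw data of tomography and of much of integral geometry. If a function is known only on a point cloud, a typical line meets none of the points where its values are available. The RaySense method of Liu, Ly, Macdonald and Tsai [1] therefore reads the value at the nearest point of the cloud.

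Two theorems in [1] justify the method as the cloud grows. The main one, Theorem 6, concerns $N$ uniform samples $\Gamma$, a unit ray $r$ inside their support, and a $J$-Lipschitz function $g$. Writing $\mathcal P_\Gamma$ for the nearest neighbor map, it asserts that for every small $\varepsilon>0$,

$$
\Big|\int_0^1 g(r(s))\,ds-\int_0^1 g(\mathcal P_\Gamma r(s))\,ds\Big|\le c(d,J)\,N^{-\frac1d+\varepsilon(d+1)} \tag{1}
$$

with probability tending to one. The other, Theorem 4, says that two large clouds from one distribution with convex support have nearly equal sketches. Each proof occupies an appendix of [1] and works through estimates on Voronoi cells.

We avoid the cells by treating one point of the ray at a time.

- **Line integrals.** The ball about a point that extends to its nearest neighbor has expected mass at most $1/(N+1)$, by symmetry. Averaging this along the ray gives (1) with $c(d,J)=J$. Lemma 2 and Theorem 3 contain the whole proof, which uses only Tonelli's theorem and the inequalities of Jensen and Markov.
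- **Consistency.** A single sample in one fixed ball forces the nearest neighbor to be close to its limit (Theorem 1).
- **Boundary rays.** The statement of [1, Theorem 6] places the ray in the support, while its proof assumes that the ray lies in the *interior* of the support [1, Appendix D.2]. Theorem 3 uses the latter hypothesis. Without it, we show that (1) still holds for almost every ray, and for every ray when the support is convex, but can fail for an exceptional ray.

Section 2 fixes notation, Section 3 proves the theorems, and Section 4 gives two examples. Appendix A contains the supplementary argument for almost every ray.

### 1.1 Related work

The tools used here are classical. Our contribution is to show how little of them these theorems need.

**The original analysis.** The proof of (1) in [1] passes to a Poisson process and covers the ray by small cylinders. It bounds the number of Voronoi cells that the ray meets using Chernoff estimates, optimizes the cylinder size, and then returns to a fixed sample size. The consistency proof uses the Dvoretzky–Kiefer–Wolfowitz inequality and bounds on cell diameters. We keep only the first step of the former proof, which applies the Lipschitz condition under the integral.

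**Nearest neighbor distances.** The closest earlier estimate that we know is that of Leluc, Portier, Segers and Zhuman [2, Lemma 3]. It bounds the $q$-th moment of the nearest neighbor distance by a multiple of $N^{-q/d}$ when balls of radius $t$ have mass at least $at^d$, and (1) can be deduced from an estimate of this kind. Such moments are usually computed from the law of the distance, by integrating its distribution function or through order statistics; see [3, Proposition 6] and [4, Appendix A]. Taking the $d$-th moment lets us omit that computation altogether. The principle that integration error is governed by an average of the distance function, rather than its maximum, appears in [3, 5].

**Symmetry arguments.** Lemma 2 is a form of the classical fact that the expected coverage below the first order statistic is $1/(N+1)$ [6]. The same symmetry is used for nearest neighbors in [7, Lemma 10]. Our consistency proof adapts the lemma of Cover and Hart [8] to query points outside the support. The packing step in Appendix A follows [9, Theorem 2.1]. We prove each of these facts in the form in which we use it.

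## 2 Methods

A *ray* is a segment $r(s)=b+s\theta$, $0\le s\le1$, with $b\in\mathbb R^d$ and $\|\theta\|=1$. We write $B(x,t)$ for the **open** ball, $|A|$ for Lebesgue measure, and $\omega_d=|B(0,1)|$. For a finite set $\Gamma\subset\mathbb R^d$, let $\mathcal P_\Gamma x$ be a point of $\Gamma$ closest to $x$, and let

$$
D(x)=\|x-\mathcal P_\Gamma x\|.
$$

**Definition 1.** Given points $r_1,\dots,r_{n_r}$ on a ray, the *sketch* $S[\Gamma]$ is the matrix with rows $\mathcal P_\Gamma r_1,\dots,\mathcal P_\Gamma r_{n_r}$.

**Definition 2.** The *line integral error* $\operatorname{err}(g)$ is the left side of (1). The *mean distance* from the ray to the cloud is

$$
W=\int_0^1 D(r(s))\,ds .
$$

If $g$ is $J$-Lipschitz, then $|g(x)-g(\mathcal P_\Gamma x)|\le JD(x)$, so

$$
\operatorname{err}(g)\le JW. \tag{2}
$$

## 3 Properties of the sketch

**Assumptions and notations.** The following hold for the rest of the paper.

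- **A1.** $\mu$ is a Borel probability measure on $\mathbb R^d$ with compact support $K$ of diameter $\Delta$. We call $\mu$ *uniform* if it has density $\chi_K/|K|$.
- **A2.** $\Gamma=\{X_1,\dots,X_N\}$, where the $X_i$ are independent with law $\mu$.
- **A3.** The ray is fixed. Ties in $\mathcal P_\Gamma$ are broken by any measurable rule, possibly a random one.

### 3.1 Sampling consistency

The next theorem contains [1, Theorem 4]. As in the proof given there, the convergence is in probability. No density is needed.

**Theorem 1.** *Suppose each $r_j$ has a unique closest point $p_j$ in $K$, as is always the case when $K$ is convex. Then there are positive numbers $\varepsilon_N\to0$ with the following property. If $\Gamma_1,\Gamma_2$ are clouds of $N_1,N_2$ samples from $\mu$ and $N=\min(N_1,N_2)$, then*

$$
\mathbb P\big(\|S[\Gamma_1]-S[\Gamma_2]\|_F>\varepsilon_N\big)\le\varepsilon_N .
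$$

*Proof.* Fix $j$ and $\eta>0$. Every point of the compact set $K\setminus B(p_j,\eta)$ is strictly farther from $r_j$ than $p_j$ is. Hence some open ball $B$ centered at $r_j$ satisfies

$$
p_j\in B\cap K\subset B(p_j,\eta).
$$

Since $p_j$ is in the support, $\mu(B)>0$. If any sample lies in $B$, so does $\mathcal P_\Gamma r_j$. For a cloud of $n$ samples, therefore,

$$
\mathbb E\|\mathcal P_\Gamma r_j-p_j\|\le\eta+\Delta\,(1-\mu(B))^n .
$$

As $\eta$ is arbitrary, $e_n:=\sum_j\mathbb E\|\mathcal P_\Gamma r_j-p_j\|\to0$. Put $\varepsilon_N^2=1/N+2\sup_{n\ge N}e_n$. The triangle inequality gives $\mathbb E\|S[\Gamma_1]-S[\Gamma_2]\|_F\le\varepsilon_N^2$, and Markov's inequality finishes the proof. ∎

### 3.2 Approximate line integrals

We now prove the main theorem, beginning with the symmetry argument.

**Lemma 2.** *For every $x\in\mathbb R^d$,*

$$
\mathbb E\,\mu\big(B(x,D(x))\big)\le\frac1{N+1}.
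$$

*Proof.* Draw one more independent sample $X_0$ from $\mu$. The left side is the probability that $X_0$ is strictly closer to $x$ than all the other samples. Each of $X_0,\dots,X_N$ is equally likely to have this property, and at most one of them has it. ∎

**Theorem 3 (Convergence of line integrals).** *Suppose $\mu$ is uniform and the ray lies in the interior of $K$. There is $a>0$, depending only on $K$ and the ray, such that for all $N\ge1$ and $u>0$, with probability at least $1-1/(au^d)$,*

$$
\operatorname{err}(g)\le J\,u\,N^{-1/d}\qquad\text{for every $J$-Lipschitz } g.
$$

*In particular, the error is $\mathcal O(N^{-1/d})$ in probability. Taking $u=N^{\varepsilon(d+1)}$ gives (1) with $c(d,J)=J$, for every $\varepsilon>0$, with probability tending to one.*

*Proof.* The ray is compact, so there is $\delta\in(0,\Delta]$ with $B(r(s),\delta)\subset K$ for all $s$. For $t\le\Delta$, the set $B(r(s),t)\cap K$ contains $B(r(s),t\delta/\Delta)$. Thus, with $a=\omega_d(\delta/\Delta)^d/|K|$,

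$$
\mu\big(B(r(s),t)\big)\ge a\,t^d\qquad(0\le s\le1,\ 0\le t\le\Delta). \tag{3}
$$

Apply Jensen's inequality, then (3) with $t=D(r(s))\le\Delta$, then Lemma 2:

$$
a\,\mathbb E W^d\le\int_0^1\mathbb E\big[a\,D(r(s))^d\big]\,ds\le\int_0^1\mathbb E\,\mu\big(B(r(s),D(r(s)))\big)\,ds\le\frac1{N+1}. \tag{4}
$$

By Markov's inequality, $\mathbb P(W>uN^{-1/d})\le1/(au^d)$. Now use (2). ∎

Uniformity and the interior hypothesis were used only to obtain (3). The conclusion therefore holds for any $\mu$ and any ray in $K$ that satisfy (3).

**Remark 1 (Poisson clouds).** Conditioned on having $N\ge1$ points, a homogeneous Poisson process on $K$ consists of $N$ independent uniform samples. Theorem 3 thus applies to it conditionally on $N$. Since $N\to\infty$ in probability as the intensity grows, (1) also holds with unconditional probability tending to one.

**Remark 2 (Failure probability).** The proof in [1] gives a stretched exponential failure probability, although its theorem claims only convergence to zero. The same symmetry recovers this. Draw $k$ extra samples in Lemma 2. At most one $k$-element subset of the $N+k$ samples has all its members strictly closer to $x$ than all the rest, so

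$$
\mathbb E\big[\mu(B(x,D(x)))^k\big]\le\binom{N+k}{k}^{-1}\le\frac{k!}{N^k}.
$$

As in (4), $\mathbb E[(aNW^d)^k]\le k!$. Summing the exponential series gives $\mathbb E\exp(aNW^d/2)\le2$. Hence the failure probability in Theorem 3 is also at most $2\exp(-au^d/2)$.

### 3.3 Rays that touch the boundary

The rays used in [1] have a random direction and an independent shift that is uniform in a cube. For such rays the interior hypothesis is almost surely unnecessary, whatever the shape of $K$.

**Proposition 4.** *Suppose $\mu$ is uniform, and fix a direction $\theta$. For Lebesgue-almost every $b$ such that the ray $b+s\theta$ lies in $K$, and for every $\varepsilon>0$, inequality (1) holds with $c(d,J)=J$, with probability tending to one.*

The proof again uses one extra sample and is given in Appendix A. Section 4.2 shows that "almost every" cannot be replaced by "every".

## 4 Examples

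### 4.1 Convex bodies

Let $\mu$ be uniform on a convex body $K$, and take any ray in $K$, possibly on its boundary. For $x\in K$ and $0\le t\le\Delta$, the set $x+(t/\Delta)(K-x)$ lies in $K$, stays within distance $t$ of $x$, and has mass $(t/\Delta)^d$. Spheres have mass zero, so (3) holds with $a=\Delta^{-d}$. The conclusion of Theorem 3 follows, and (2) and (4) give the explicit bound

$$
\mathbb E\operatorname{err}(g)\le J\,\Delta\,(N+1)^{-1/d}.
$$

### 4.2 A ray along a cusp

Membership of the ray in $K$ does not by itself imply (1). In $\mathbb R^3$, let $\mu$ be uniform on

$$
K=\{(x,y,z): |x|\le1,\ |y|\le1,\ |z|\le y^2\}.
$$

This set is centered, and the single cube $[-1,1]^3$ satisfies the covering assumption A7 of [1]. Take $r(s)=(s-\tfrac12,0,0)\in K$ and the $1$-Lipschitz function $g=|y|$, which vanishes on the ray.

Fix $s$. For $0<t\le\frac12$ and $0<v\le1$, the set

$$
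Q(t,v)=\{(x,y,z)\in K:\ |x-(s-\tfrac12)|\le t,\ |y|\le v\}
$$

has mass $tv^3$. The ball $B(r(s),t)$ contains $Q(t/2,t/2)$, so its mass is at least $t^4/16$.

If $g(\mathcal P_\Gamma r(s))\le v$, then either this ball contains no sample or $Q(t,v)$ contains one. For $N\ge32$, choose $t=N^{-1/5}$ and $v=N^{-3/10}$. Then

$$
\mathbb P\big(g(\mathcal P_\Gamma r(s))\le v\big)\le e^{-Nt^4/16}+Ntv^3=e^{-N^{1/5}/16}+N^{-1/10}=:\beta_N .
$$

The set of $s$ for which this event occurs has expected length at most $\beta_N$. With probability at least $1-2\beta_N\to1$, its length is at most $\frac12$, and then

$$
\operatorname{err}(g)\ge\tfrac12N^{-3/10}.
$$

For $\varepsilon<1/120$, this eventually exceeds every constant multiple of $N^{-1/3+4\varepsilon}$, so (1) fails.

## 5 Summary

The error of a RaySense line integral is controlled by the mean distance from the ray to the cloud. At each point of an interior ray, the $d$-th power of the distance is at most a constant times the mass of an empty ball, and symmetry bounds the expectation of that mass by $1/(N+1)$. This proves the main theorem of [1] with the rate $N^{-1/d}$. Consistency of the sketch needs only that a fixed ball of positive mass is eventually sampled.

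## Appendix A: Details of the proof of Proposition 4

Draw one more independent sample $X_0$, and let $D_i$ be the distance from $X_i$ to the nearest other sample among $X_0,\dots,X_N$. The balls $B(X_i,D_i/2)$ are disjoint and lie in $B(X_0,3\Delta/2)$. Comparing volumes gives $\sum_iD_i^d\le(3\Delta)^d$. By symmetry,

$$
\frac1{|K|}\int_K\mathbb E\,D(x)^d\,dx=\mathbb E D_0^d\le\frac{(3\Delta)^d}{N+1}.
$$

Let $A$ be the compact set of those $b$ whose ray lies in $K$, and let $f_N(b)=\mathbb EW^d$ for that ray. Since $A+s\theta\subset K$ for $0\le s\le1$, Jensen's inequality and Tonelli's theorem give

$$
\int_A f_N(b)\,db\le\int_0^1\!\int_A\mathbb E\,D(b+s\theta)^d\,db\,ds\le\frac{|K|\,(3\Delta)^d}{N+1}.
$$

Hence, for almost every $b\in A$, the series $\sum_N N^{-\gamma}f_N(b)$ converges for every rational $\gamma>0$, and so for every $\gamma>0$. Its terms are nonincreasing, because adding a sample cannot increase $D$. The terms of a convergent series with this property are $o(1/N)$, so $N^{1-\gamma}f_N(b)\to0$.

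Take $\gamma=\varepsilon d(d+1)$. By Markov's inequality,

$$
\mathbb P\big(W>N^{-\frac1d+\varepsilon(d+1)}\big)\le N^{1-\gamma}f_N(b)\to0,
$$

and (2) completes the proof. ∎
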